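# Tight time-uniform regret bounds for distributional dopamine circuits with optimistic initial weights

Claude

*Autonomous unpublished manuscript*

An animal learning which action pays best is rarely told when the session will end, so its exploration should be efficient after every number of trials. Bandit algorithms can achieve this. With $A$ actions, they keep the regret at the optimal order $\sqrt{At}$ at every trial $t$[1][2]. We ask how close a neural circuit can come when all its synapses for an action learn from the same rewards.

We study the corticostriatal circuit of Wang, Lynch and Halassa[3]. Each action has $M$ synapses, each synapse follows its own reward prediction error, and a random $K$ of them are averaged to make a choice. Its authors state a regret bound of $\sqrt{600AT\log(AT)}$ after $T$ trials. We let the learning rates follow schedules and determine how much of the logarithm can be removed at all trials $t\le T$ at once. Suppose that rewards are arbitrary in $[0,1]$, that $T\ge A^2$, and that the initial weights are shared by the actions and bounded below by a positive constant. With one schedule, or without sparsification, the best possible factor over $\sqrt{At}$ has order $\sqrt{\log T}$. With any fixed number of schedules above one, it has order $1+(\log T)^{1/4}/\sqrt K$.

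**Additional Details** The simulations in [3] suggest that diverse synapses, a large ensemble and moderate sparsity are needed for efficient exploration. Under the assumptions above, we prove that each is needed to keep the regret at $O(\sqrt{At})$ throughout.

| Circuits | Best possible factor over $\sqrt{At}$ |
|---|---|
| One schedule, any $K$ and $M$ | $\Theta(\sqrt{\log T})$ |
| No sparsification ($K=M$), any schedules | $\Theta(\sqrt{\log T})$ |
| At most $L$ schedules ($L\ge2$ fixed), sparsity $K$ | $\Theta(1+(\log T)^{1/4}/\sqrt K)$ |

Two schedules with $K\approx\sqrt{\log T}$ remove the logarithm entirely, while no ensemble of bounded size can. Under the same assumptions, learning rates that stay constant force regret $\Omega(A^{1/3}T^{2/3})$, however diverse they are.

The circuit has since been built into a larger architecture[4], but we know of no published lower bound specific to it. Its one-synapse case with harmonic rates is a regularized greedy policy, which has been analyzed at a fixed horizon[5]. An obstruction to polylogarithmic regret is known for policies built from local indices[6]. Ensemble sampling perturbs the rewards of its members independently[7], which this circuit cannot do.

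Our construction borrows rare exploration from $\epsilon$-Thompson sampling[8] and a waiting-time argument from the analysis of Thompson sampling[9]. It is classical that the step size $1/(2n)$ costs a logarithm in variance[10]. Hardy's inequality lets us extend that cost to arbitrary schedules.

**Model** There are $A\ge2$ arms, each with independent, identically distributed rewards in $[0,1]$. A *circuit* consists of integers $1\le K\le M$, initial weights $\bar v_i$, and schedules $\eta_i(1),\eta_i(2),\ldots\in[0,1]$ for $i\in[M]$. These are the same for every arm and may depend on $A$ and $T$.

In each trial, every arm $a$ independently makes a *draw*, a uniform $K$-subset $S\subseteq[M]$. Its *sample* is $\hat v_a=\frac1K\sum_{i\in S}v_{ai}$. The arm with the largest sample is pulled, with ties broken uniformly. If this is its $n$th pull and the reward is $r$, all its synapses update by
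$$v_{ai}\leftarrow v_{ai}+\eta_i(n)(r-v_{ai}).$$
Constant schedules give the update written in [3]. An arm's *count* is its number of pulls so far.

Let $L$ be the number of distinct schedules, and let $R(t)$ be the worst-case expected regret after $t$ trials. Put
$$\Phi_T=\max_{t\le T}\frac{R(t)}{\sqrt{At}},\qquad N=\frac TA,\qquad \theta=\min(1,\bar v_1,\ldots,\bar v_M).$$
The letters $c,C$ denote positive absolute constants that may change between lines. Every policy has $R(T)\ge c\sqrt{AT}$ for $T\ge A$[1].

**Result** We prove the following bounds.

**Theorem 1.** *Let $T\ge A$. Every circuit with $\theta>0$ satisfies the following.*

*(a) $\Phi_T\ge c_L\,\theta\,\big(1+(\ln N)^{1/4}/\sqrt K\big)$, where $c_L>0$ depends only on $L$.*

*(b) If $L=1$ or $K=M$, then $\Phi_T\ge c\,\theta\sqrt{\ln N}$.*

*(c) If every schedule is constant, then $R(T)\ge c\,\theta A^{1/3}T^{2/3}$.*

**Theorem 2.** *Let $T\ge A$. The following circuits exist, all with $\theta=1$ and nonincreasing schedules.*

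*(a) For every $K$, a circuit with $L=2$ and $\Phi_T\le C\big(1+(\ln T)^{1/4}/\sqrt K\big)$.*

*(b) A circuit with $L=1$, and another with $K=M$, each with $\Phi_T\le C\sqrt{\ln T}$.*

*(c) A circuit with one constant rate and $R(T)\le CA^{1/3}T^{2/3}(\ln T)^{1/3}$.*

The lower bounds come from a conflict between forgetting and noise. To abandon bad arms on time, almost every synapse must forget its initial weight about as fast as $1/\sqrt n$. Forgetting this fast over many scales lets in enough reward noise to cancel what remains of that weight. The best arm can then look bad on almost all its synapses at once, and it is neglected for a long time.

***Setup for Theorem 1.*** Scaling the initial weights and rewards together does not change the choices. By restricting to rewards in $[0,\theta]$, we may therefore assume that every $\bar v_i\ge1$.

Let $\pi_i(n)=\prod_{j\le n}(1-\eta_i(j))$. After rewards $r_1,\ldots,r_n$, synapse $i$ equals $b_i(n)+\sum_j w_{ij}(n)r_j$, where
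$$b_i(n)=\bar v_i\pi_i(n),\qquad w_{ij}(n)=\eta_i(j)\prod_{j<k\le n}(1-\eta_i(k)).$$
The vector $w_i(n)$ has coordinate sum $g_i(n)=1-\pi_i(n)$. Its Euclidean norm $\sigma_i(n)$ lies in $[g_i(n)/\sqrt n,\,1]$. Write $b_S,g_S,w_S$ for averages over $i\in S$, and put $\sigma_S=\|w_S\|_2$.

An arm that has paid $y\in[0,1]$ on each of its $n$ pulls has sample
$$F_S(n,y)=b_S(n)+y\,g_S(n).$$
This is at least $y$, nonincreasing in $n$, and nondecreasing in $y$.

We use two tasks with gap $\Delta$.

- In the *sure task*, arm 1 always pays $y+\Delta$ and the others always pay $y$.
- In the *coin task*, arm 1 pays a fair coin in $\{0,1\}$ and the others always pay $\frac12-\Delta$.

A *mistake* is a pull of an arm other than 1. In either task, the first $t$ trials contain at most $R(t)/\Delta$ mistakes in expectation.

For fair coins $r_j$, say that a nonnegative vector $w$ *dips* if $\sum_j w_j(r_j-\frac12)\le-\|w\|_2/4$. This sum $X$ is symmetric and satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality thus gives a dip probability of at least $\gamma=3/32$. Dips are decreasing events of independent coins, so they are positively correlated by Harris's inequality[11]. Any $L$ vectors therefore dip together with probability at least $\gamma^L$.

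**Lemma 1.** *Let $n,D\ge1$ be integers, $t=4ADn$, $y\in[0,\frac12]$, and $4R(t)/(An)\le\Delta\le2^{-9}$. Put $B=\lfloor A/2\rfloor$. There is a count $m\in[t/2,t]$ such that independent draws $S,S_1,\ldots,S_B$ satisfy*
$$\Pr\Big[\max_{a\le B}F_{S_a}(n,y)\ge F_S(m,y+\Delta)\Big]\le\frac2D,\tag{1}$$
$$\Pr\Big[\sigma_S(m)\ge\frac{2^{10}\Delta}{D}\,g_S(m)\Big]\le\frac12.\tag{2}$$

*Proof.* Call these probabilities $\lambda(m)$ and $\nu(m)$, and consider the $t/4$ counts $t/2\le m<3t/4$.

For $k\le t/4$, say that $m$ is *reached within $k$* if the $m$th pull of arm 1 occurs after at most $k$ mistakes. The next trial is then among the first $t$, and it is a different trial for each $m$. If the first $t$ trials contain at most $k$ mistakes, every $m$ is reached within $k$. Whenever another arm's sample is at least that of arm 1, a mistake has probability at least $1/2$.

In the sure task, at most $An/4$ mistakes are expected. Each $m$ is therefore reached within $An/2$ with probability at least $1/2$. At that point at least $B$ other arms have count at most $n$, so the next trial is a mistake with probability at least $\lambda(m)/2$. Hence $\sum_m\lambda(m)/4\le An/4$, and $\lambda$ has average at most $1/D$.

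Now take the coin task with gap $\Delta'=2^8\Delta/D\le\frac12$, and put $y'=\frac12-\Delta'$. At most $2^{-12}t$ mistakes are expected. For each fixed $S$, the probability that $m$ is reached within $t/4$ and $w_S(m)$ dips is thus at least $\gamma-2^{-10}\ge1/16$.

The next draws $S,S'$ of arms 1 and 2 are independent of the past. By symmetry, with probability at least $\nu(m)^2/2$, both lie in the event in (2) and $F_{S'}(m,y')\ge F_S(m,y')$. After a dip, arm 1 then has sample at most $F_S(m,y')$. Arm 2 has count at most $m$, so its sample is at least $F_{S'}(m,y')$. Hence $\sum_m\nu(m)^2/64\le2^{-12}t$, and $\nu^2$ has average at most $1/16$.

By Markov's inequality, (1) fails for at most half of the counts and (2) for at most a quarter. ∎

With $y=0$, inequality (1) implies that independent draws $S,S'$ satisfy
$$\Pr\big[b_{S'}(n)\ge b_S(m)+\Delta g_S(m)\big]\le2/D.\tag{3}$$
Write $b_U=b_S+b_{S'}$, and define $g_U,w_U$ likewise. Suppose $D\ge32$. Apply (3) in both orders, and apply (2) and Cauchy–Schwarz to both draws. With probability at least $\frac14-\frac4D\ge\frac18$,
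$$\begin{gathered}b_U(n)-b_U(m)<\Delta g_U(m),\ \text{ and}\\ \text{any $n$ coordinates of $w_U(m)$ sum to at most }2^{10}\Delta\sqrt n\,g_U(m)/D.\end{gathered}\tag{4}$$

***Proof of Theorem 1(c).*** Take $n=\lceil2^{11}R(T)/A\rceil$, $D=\lfloor T/(4An)\rfloor$ and $\Delta=2^{-9}$. If $D\ge32$, some pair of draws satisfies (4). Since $\bar v_i\ge1$,
$$g_U(m)-g_U(n)\le b_U(n)-b_U(m)<g_U(m)/2.$$
With constant rates, $g_U(n)$ is the sum of the last $n$ coordinates of $w_U(m)$. The second part of (4) then gives $D<4\sqrt n$.

Whether or not $D\ge32$, we have $D+1\le32\sqrt n$, so $T\le128An^{3/2}$. Since $R(T)\ge cA$, we also have $n\le CR(T)/A$. The claim follows. ∎

For parts (a) and (b), put $\Phi=\max(1,\Phi_T)\le C\Phi_T$. Because $\Phi_T\ge c$, we may assume that $N$ exceeds a threshold, which depends only on $L$ in (a) and is absolute in (b). We may also assume $\Phi\le\ln N$ and, in (a), $K\le\ln N$. From now on we use Lemma 1 with
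$$\Delta=8\Phi\sqrt{D/n},$$
which is allowed whenever $4ADn\le T$ and $\Delta\le2^{-9}$.

***Proof of Theorem 1(a) and (b) when $K=M$.*** There is only one draw. Taking $D=4$ in (1) gives
$$F(n,y)<F\big(8An,\ y+16\Phi/\sqrt n\big).$$
Start with $y=0$ and $n_0=\lceil2^{26}\Phi^2\rceil$, and chain this inequality along $n=n_0,4n_0,16n_0,\ldots$ while $16An\le T$. The increments of $y$ sum to at most $2^{-8}$. Thus $F(n_0,0)<F(t,\frac14)$ for some $t\in(T/8,T/2]$.

In the coin task with gap $1/4$, the first $n_0$ rewards of arm 1 are all zero with probability $2^{-n_0}$. That arm is then pulled at most $n_0\le t/2$ times in $t$ trials, as in the familiar failure of greedy play. So $2^{-n_0}t/8\le\Phi\sqrt{At}$, which gives $\Phi^2\ge c\ln N$. This implies both claims. ∎

Assume from now on that $K<M$. If $L=1$, replace the ensemble by one that has a synapse for each $K$-subset, starting at that subset's average weight. The behavior is unchanged, so in this case we may take $K=1$. Put $n_-=\lceil N^{1/4}\rceil$ and $n_+=\lfloor N^{1/2}\rfloor$.

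The next lemma shows that the initial weights must be forgotten. The difficulty is that choices depend only on differences between samples, so we must exclude a large offset common to all draws.

**Lemma 2.** *For each integer $1\le d\le(\ln N)^3$, there is a set $E_d\subset[M]$ that a draw meets with probability at most $1/(2Ad)$, such that*
$$b_i(n)\le\psi_d/\sqrt n\quad\text{for all }i\notin E_d\text{ and }n_-\le n\le n_+,\qquad \psi_d=103K\Phi\sqrt{Ld}.$$

*Proof.* Every use of Lemma 1 below has $y=0$, $N^{1/4}\le n\le4N^{3/4}$, and $D$ at most a fixed power of $\ln N$. Its hypotheses thus hold for large $N$. Let $q(n)$ be the smallest median of $b_S(n)$, which is nonincreasing in $n$.

*Step 1: comparing counts.* Let $D\ge8$ and $p=\Pr[b_S(n)\ge q(m)+\Delta]$. By (1), $1-(1-p)^B\le4/D$. Hence $p\le1/2$ and $pB\le8/D$. Since $B\ge A/3$,
$$q(n)\le q(m)+\Delta,\qquad \Pr[b_S(n)\ge q(n)+\Delta]\le\frac{24}{AD}.\tag{5}$$
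As $m\ge4n$, the choice $D=8$ gives $q(n)\le q(4n)+23\Phi/\sqrt n$.

*Step 2: excluding an offset.* Take $D=\lceil2^{28}K^2\Phi^2\rceil$, so that $2^{10}\Delta\sqrt n/D\le1/2$. The last $m-n$ coordinates of $w_i(m)$ sum to
$$f_i=1-\prod_{n<j\le m}(1-\eta_i(j)),\qquad\text{and}\qquad b_i(n)-b_i(m)=f_ib_i(n).$$
For a pair satisfying (4), summing over both draws gives
$$\frac1K\sum f_ib_i(n)<\Delta g_U(m)\le\frac{2\Delta}K\sum f_i.$$
So the pair contains a synapse with $b_i(m)\le b_i(n)<2\Delta$. Such pairs have probability at least $1/8$. The fraction $\alpha$ of synapses with $b_i(m)<2\Delta$ is therefore at least $1/(16K)$.

By (3), $\Pr[b_{S'}(m)\ge b_S(m)+\Delta]\le2/D$. Comparing each draw with the median yields $\Pr[|b_S(m)-q(m)|\ge\Delta]\le8/D$.

Choose distinct $i,j$ uniformly, and then a uniform $(K-1)$-set avoiding both, which is possible since $K<M$. Adding $i$ or $j$ to it produces two uniform draws. Hence
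$$\Pr[|b_i(m)-b_j(m)|\ge2K\Delta]\le16/D.$$
If $\beta$ is the fraction of synapses with $b_j(m)\ge4K\Delta$, then $\alpha\beta\le16/D$, so $K\beta\le1/2$. At least half of the draws avoid these synapses, and so $q(m)\le4K\Delta$. By (5), $q(n)\le5K\Delta\le CK^2\Phi^2/\sqrt n$.

*Step 3: choosing $E_d$.* For $n\in[n_-,n_+]$, iterate Step 1 until the count enters $[N^{3/4},4N^{3/4})$, and apply Step 2 there. This gives
$$q(n)\le46\Phi/\sqrt n+CK^2\Phi^2N^{-3/8}\le47\Phi/\sqrt n.$$
Now use (5) with $D=48Ld$. Since $b_S\ge b_i/K$ for $i\in S$, a draw meets $\{i:b_i(n)>\psi_d/\sqrt n\}$ with probability at most $1/(2ALd)$.

Let $E_d$ be the union of these sets over $n\in[n_-,n_+]$. Among synapses with one schedule, each set is defined by a threshold on $\bar v_i$, so their union equals one of them. A union bound over the $L$ schedules finishes the proof. ∎

**Lemma 3.** *Let $d$ be as in Lemma 2 and $n_-\le n\le n_+/2$. Suppose that $b_i(m)\le\sigma_i(m)/8$ for all $i\notin E_d$ and $n\le m<2n$. Then the least of these $\sigma_i(m)$, denoted $\sigma_*$, satisfies*
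$$\frac1{2\sqrt n}\le\sigma_*\le\frac{26\gamma^{-L}\Phi}{\sqrt{dn}}.$$

*Proof.* We have $\pi_i(m)\le b_i(m)\le1/8$, so $\sigma_i(m)\ge\frac78/\sqrt{2n}$. This gives the first inequality.

Run the coin task with gap $\Delta=\sigma_*/9$ indefinitely, with the coins tossed in advance. Put $h=Ad$. For each $m\in[n,2n)$, all $L$ vectors $w_i(m)$ dip with probability at least $\gamma^L$. If they do, then at count $m$ every synapse $i\notin E_d$ of arm 1 is at most $\frac12-\sigma_i(m)/8<\frac12-\Delta$. All other arms have samples at least $\frac12-\Delta$. So arm 1 can be pulled only when its draw meets $E_d$, which has probability at most $1/(2h)$ per trial.

Let $X_m$ be the number of mistakes while arm 1 has count $m$, or $\infty$ if that count is never reached. We have shown that $\Pr[X_m\ge h]\ge\gamma^L/2$.

Put $t=n(h+2)\le2nh\le T$. In the first $t$ trials, either arm 1 passes all counts in $[n,2n)$, or there are at least $nh$ mistakes. In both cases there are at least $\sum_{m=n}^{2n-1}\min(X_m,h)$ mistakes. Therefore
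$$\Delta nh\gamma^L/2\le\Phi\sqrt{2Anh},$$
which gives the second inequality. ∎

Let $d_*$ be the least power of 4 exceeding $(52\gamma^{-L}\Phi)^2$. For large $N$ we have $d_*\le(\ln N)^3$. The two bounds in Lemma 3 are incompatible at $d=d_*$, so its hypothesis must fail there for every $n\in[n_-,n_+/2]$.

We next measure the noise caused by forgetting. Fix a synapse, drop its index, and put $u_j=1/\pi(j)$. When $\pi(n)>0$, we have $w_j(n)=\pi(n)(u_j-u_{j-1})$, so
$$V(n):=\frac{\sigma(n)^2}{\pi(n)^2}=\sum_{j\le n}(u_j-u_{j-1})^2.$$
Set $V(n)=\infty$ if $\pi(n)=0$. Then $V$ is nondecreasing.

Hardy's inequality[12] states that $\sum_j\big((a_1+\cdots+a_j)/j\big)^2\le4\sum_ja_j^2$ for nonnegative $a_j$. For a synapse outside $E_d$, Lemma 2 gives $u_j\ge\bar v\sqrt j/\psi_d\ge2$ on $[n_-,n_+]$. Taking $a_j=u_j-u_{j-1}$, we obtain
$$V(n)\ge\frac1{16}\sum_{j=n_-}^n\frac{u_j^2}{j^2}\qquad(n\le n_+).\tag{6}$$

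***Proof of Theorem 1(a) when $K<M$.*** Take $n=\lfloor n_+/2\rfloor$. Some $i\notin E_{d_*}$ and $m\in[n,2n)$ have $b_i(m)>\sigma_i(m)/8$. For that synapse, (6) gives
$$64\bar v_i^2>V(m)\ge\frac{\bar v_i^2\ln(n/n_-)}{16\psi_{d_*}^2}.$$
Hence $\ln N\le C\psi_{d_*}^2\le CL\gamma^{-2L}K^2\Phi^4$. Together with $\Phi_T\ge c$, this proves the claim. ∎

***Proof of Theorem 1(b) when $L=1$.*** Here $K=1$, and all synapses share $u$, $\sigma$ and $V$. Let $d$ range over $1,4,16,\ldots,d_*$, where $d_*\le C\Phi^2$. Put
$$z=\max_d\ \max_{i\notin E_d}\bar v_i/\sqrt d.$$
Lemma 2 gives $u_j\ge z\sqrt j/(103\Phi)$ on $[n_-,n_+]$. The hypothesis of Lemma 3 holds whenever $V(n)\ge64z^2d$. In particular, $V(n)<64z^2d_*$ for $n_-\le n\le n_+/2$.

There are at least $c\ln N$ powers of two $n\in[n_-,n_+/8]$. Give each a *level*: the largest $d$ with $V(n)\ge64z^2d$, or $1$ if there is none. At level $d$,
$$V(n)<256z^2d\qquad\text{and}\qquad u_{2n}\ge czd\sqrt n/\Phi.$$
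For $d=1$, the second inequality was shown above. For $d>1$, Lemma 3 supplies $m\in[n,2n)$ with $\sigma(m)\le C\Phi/\sqrt{dn}$, and we use $u_{2n}\ge u_m=\sqrt{V(m)}/\sigma(m)$.

Thus the block $2n\le j<4n$ contributes at least $cz^2d^2/\Phi^2$ to (6). Suppose that $k$ of the powers of two have level $d$. They are consecutive, and the blocks of all but the last two lie below the largest one. Applying (6) at that count gives
$$(k-2)\,cz^2d^2/\Phi^2\le256z^2d.$$
Since $d\le C\Phi^2$, this implies $k\le C\Phi^2/d$. Summing over the levels gives $\ln N\le C\Phi^2$. ∎

***Proof of Theorem 2.*** In the main construction, most synapses estimate the mean, while a few start high and forget slowly.

Put $\ell=1+\ln T$. We use the *harmonic* schedule $\eta(n)=1/(n+1)$ and the *root* schedule $\eta(n)=1-\sqrt{n/(n+1)}$. For an arm with mean $\mu$ at count $n<T$, put
$$H_n=\sum_{j\le n}(r_j-\mu),\qquad W_n=\sum_{j\le n}(\sqrt{j+1}-\sqrt j)(r_j-\mu).$$
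A harmonic synapse equals $\mu+(\bar v-\mu+H_n)/(n+1)$, and a root synapse equals $\mu+(\bar v-\mu+W_n)/\sqrt{n+1}$. Define
$$Y_n=1+\frac{|H_n|}{\sqrt{n+1}}+\frac{|W_n|}{\sqrt\ell},\qquad e_n=\frac{Y_n}{\sqrt{n+1}}.$$

The squared coefficients of $W_n$ sum to at most $\ell/4$, so Hoeffding's inequality gives $\Pr[Y_n\ge1+2y]\le4e^{-2y^2}$. Call the arm *regular* if $Y_n\le3\sqrt\ell$ for all $n<T$. This has probability at least $1-1/T$. Also $\mathbb EY_n^8\le C$, so for $x>0$,
$$\sum_{n<T}\mathbb E\big[Y_n^4\,\mathbf 1\{e_n>x\}\big]\le C\sum_{k\ge1}\min\Big(1,\frac1{x^4k^2}\Big)\le\frac C{x^2}.\tag{7}$$

*The circuit.* Let $\rho=\max(1,\sqrt\ell/K)$ and $J=\lceil6^4\ell^2\rceil$. Synapses $i\le J$ are *explorers*. They have the root schedule and initial weights $K\rho\zeta_i$, where $\zeta_i=(J/i)^{1/4}$. All remaining synapses start at 1.

- For (a), give the remaining synapses the harmonic schedule and put $\kappa=1$.
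- For $L=1$ in (b), give them the root schedule, take $K=1$, and put $\kappa=\rho$.

In both cases, take $M=\lceil KJA\rho/\kappa\rceil$. The expected number of explorers in a draw is $p=KJ/M$, and
$$\frac{\kappa}{2A\rho}\le p\le\frac{\kappa}{A\rho}\le\frac12.$$
We show that $\Phi_T\le C\sqrt{\kappa\rho}$, which proves both claims.

Let a draw contain $k$ explorers, and let $Z\ge k$ be the sum of their $\zeta_i$. Since $\sum\zeta_i^2\le2J$ and inclusions are negatively correlated, $\mathbb EZ^2\le2p+2p^2\le3p$. The formulas for the synapses give
$$\Big|\hat v-\mu-\frac{\rho Z}{\sqrt{n+1}}\Big|\le(\kappa+\rho k)e_n,\qquad\text{so}\qquad|\hat v-\mu|\le(\kappa+2\rho Z)e_n.\tag{8}$$

*Overestimates.* Fix $t\le T$ and an arm with gap $\Delta>0$. Consider its pulls with $\hat v\ge\mu+\Delta/2$, and define $x>0$ by
$$x^{-2}=16\kappa^2/\Delta^2+\rho\sqrt{pt}/\Delta.$$
By (7), at most $C/x^2$ such pulls are expected at counts with $e_n>x$. By (8), each of the others requires $Z\ge\Delta/(8\rho x)$, which has probability at most $Cp\rho^2x^2/\Delta^2$ per trial. Together these pulls cost expected regret at most $C(\kappa^2/\Delta+\rho\sqrt{pt})$.

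*Underestimates.* Fix a best arm, with mean $\mu^*$. Runs in which it is not regular contribute at most 1 to the expected regret. On the remaining runs, count the trials in which every sample is below $\mu^*-x$, and let $Q(x)$ be the expectation of this number.

Condition on the best arm's rewards, and let $f_n$ be the probability that its sample at count $n$ is below $\mu^*-x$. Whenever all other samples are below this threshold, its independent draw advances its count with probability at least $1-f_n$. Count $n$ therefore contributes at most $f_n/(1-f_n)$ trials in expectation. There are two cases.

If $\kappa e_n\le x/2$, a low sample requires $4\rho Ze_n>x$. Thus $f_n\le p\le1/2$. Applying (7) for each value of an independent $Z$, these counts contribute at most $C\rho^2\mathbb EZ^2/x^2\le Cp\rho^2/x^2$ to $Q(x)$.

If $\kappa e_n>x/2$, consider a draw with exactly one explorer, whose $\zeta_i\ge2Y_n$. By (8) and $\kappa\le\rho$, its sample is at least $\mu^*$. Regularity gives $(2Y_n)^4\le J$, so there are at least $J/(32Y_n^4)$ such explorers. Each is the only explorer drawn with probability at least $(K/M)(1-p)$. Hence $1-f_n\ge p/(64Y_n^4)$. By (7), these counts contribute at most $C\kappa^2/(px^2)$.

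The two cases give $Q(x)\le CA\kappa\rho/x^2$.

*Total regret.* When an arm with gap $\Delta$ is pulled, either its sample is at least $\mu+\Delta/2$, or every sample is below $\mu^*-\Delta/2$. Group the gaps above $\varepsilon$ into intervals $(2^j\varepsilon,2^{j+1}\varepsilon]$. Then
$$R(t)\le1+\varepsilon t+CA\Big(\frac{\kappa^2}\varepsilon+\rho\sqrt{pt}\Big)+\sum_{j\ge0}2^{j+1}\varepsilon\,Q(2^{j-1}\varepsilon).$$
Taking $\varepsilon=\sqrt{A\kappa\rho/t}$ gives $R(t)\le C\sqrt{At\kappa\rho}$.

*The case $K=M$.* Take $M=\lceil\sqrt\ell\rceil$, with one root synapse starting at $6M\sqrt\ell$ and the others harmonic and starting at 1. If all arms are regular, every sample satisfies $0\le\hat v-\mu\le12\sqrt{\ell/(n+1)}$. The right side then bounds the regret of a pull at count $n$. Summing gives $R(t)\le24\sqrt{\ell At}+At/T\le C\sqrt{\ell At}$.

*A constant rate.* Take one synapse with initial weight 1 and rate $\eta$. By Hoeffding's inequality, with probability at least $1-A/T$, every arm stays within $\sqrt{\eta\ell}$ of $\mu+(1-\mu)(1-\eta)^n$ at all counts $n<T$. Thus $R(T)\le A/\eta+2T\sqrt{\eta\ell}+A$. Choosing $\eta=(N^2\ell)^{-1/3}$ proves (c). ∎

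***Scope.*** Parts (a) and (b) of Theorem 1 concern the worst trial $t\le T$, and they need not hold at the single trial $T$. Part (c) does hold at $T$. It does not contradict the theorem in [3], which leaves the initial weights unspecified and lets them depend on the arm. Our lower bounds use arms with constant rewards, and they weaken as $\theta\to0$. We have not determined the best rates for Bernoulli rewards alone, for initial weights near zero, or for a number of schedules that grows with $T$ while $K$ stays fixed.

---

[1] Auer et al., "Gambling in a rigged casino: The adversarial multi-armed bandit problem" (1995).

[2] Audibert et al., "Minimax policies for adversarial and stochastic bandits" (2009); Degenne et al., "Anytime optimal algorithms in stochastic multi-armed bandits" (2016).

[3] Wang et al., "The contribution of distributional activities of dopamine in the exploration" (2023).

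[4] Wang et al., "The neural basis for uncertainty processing in hierarchical decision making" (2025).

[5] Zhou et al., "The Greedy Advantage in Finite-Horizon Bandits", arXiv:2607.29375 (2026).

[6] Gore et al., "Local Indices Are Not Enough: Synchrony and Global Information in Bandit Algorithms", arXiv:2611.33056 (2026).

[7] Lu et al., "Ensemble Sampling" (2017).

[8] Jin et al., "Thompson Sampling with Less Exploration is Fast and Optimal" (2023).

[9] Agrawal et al., "Further Optimal Regret Bounds for Thompson Sampling" (2013).

[10] Major et al., "A limit theorem for the Robbins–Monro approximation" (1973).

[11] Harris, "A lower bound for the critical probability in a certain percolation process" (1960).

[12] Hardy et al., *Inequalities* (1934), Theorem 326.
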